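# The Price of Increasing Hyperband's Budget in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperband is a standard method for hyperparameter optimization, and its budget often has to be raised after a run has finished. Incremental variants avoid a restart, but their guarantees do not say whether the savings come at the expense of quality. We call a continuation *safe* if, at every requested budget and on every distribution of learning curves, its result is stochastically at least as good as that of a fresh Hyperband run. We determine the asymptotic worst-case cost of safe continuation over all algorithms. If the budget grows geometrically, exactly half of the earlier work can be recovered, and the discarding variant of Iterative Deepening Hyperband is optimal. If every budget up to $R$ may be requested, the optimal overhead is $\Theta(\sqrt{\log R})$, so no method with constant overhead is safe, including the doubling trick. For positively dependent learning curves, safe continuation is asymptotically free, even after $R^{o(1)}$ increases.

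## 1. Introduction

The performance of a learning algorithm depends on its hyperparameters, and testing one configuration requires training a model. Multi-fidelity methods for hyperparameter optimization (HPO) reduce this cost by stopping unpromising configurations early. The best known of them is Hyperband (Li et al., 2018).

Hyperband needs a budget parameter $R$, and a user often learns only from the result that $R$ was too small. Brandt et al. (2023) therefore proposed Iterative Deepening Hyperband, which continues a finished run. Its *efficient* variant, eID-HB, never revokes a promotion and wastes no training. Its *discarding* variant, dID-HB, reproduces the decisions of a fresh run, but is only known to reuse a vanishing fraction of the earlier training. In their experiments, eID-HB lost no quality and dID-HB saved far more than its bound suggests. This leaves two questions.

- **Q1.** Can any algorithm reuse all earlier work and still match a fresh Hyperband run on every problem?
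- **Q2.** If not, what is the least cost at which this quality can be retained?

The answer to Q1 is no. The table answers Q2. It gives the total cost divided by the cost of one run with the final budget, as $R\to\infty$, where $\eta$ is Hyperband's reduction factor.

| Requested budgets | Arbitrary curves (optimum over all algorithms) | Positively dependent curves (dID-HB) |
|---|---|---|
| $R/\eta,\ R$ | $1+\frac1{2\eta}$ | $1$ |
| $1,\eta,\eta^2,\dots,R$ | $1+\frac1{2(\eta-1)}$ | $1$ |
| $1,2,3,\dots,R$ | $\Theta(\sqrt{\log R})$ | $O(1)$ |

In the first two rows, the optimum is attained by dID-HB. In the last row, it is attained by a new algorithm. Any method with overhead $o(\sqrt{\log R})$ fails with probability at least $0.99$ for some problem and budget on which Hyperband succeeds with probability at least $0.99$.

## 2. Hyperparameter Optimization

We regard configurations as arms. An arm has a *learning curve* $(\ell_t)_{t\ge1}$, where $\ell_t\in\mathbb R$ is its validation loss after $t$ training steps. Configurations are sampled at random, so the curves are i.i.d. from an unknown distribution $P$. Unless stated otherwise, $P$ is arbitrary.

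An algorithm may draw new arms, and may pause and resume them adaptively. Each training step costs one unit and reveals the next loss of that arm, as in Jamieson and Talwalkar (2016).

Throughout, $\eta\ge2$ is a fixed integer. The letter $c$ and the $O$-notation hide constants that may depend on $\eta$, but never on $P$.

## 3. Hyperband

### 3.1 Successive Halving

*Rung* $k$ corresponds to $\eta^k$ training steps. A *bracket* with first rung $b$, last rung $s$ and size $m\ge\eta^{s-b}$ has rung sizes
$$m_k=\lfloor m\eta^{b-k}\rfloor,\qquad b\le k\le s.$$
It starts with a set $S_b$ of $m$ arms. At rung $k$, it trains the arms of $S_k$ up to step $\eta^k$, and the best $m_{k+1}$ of them form $S_{k+1}$.

Ties are broken by independent random labels. Equivalently, the arms at rung $k$ are ranked by a real *score* $Z_k$ with a continuous distribution, and lower is better.

### 3.2 Hyperband

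For $R\in\mathbb N$, let $s=s(R)=\lfloor\log_\eta R\rfloor$. The algorithm $\mathrm{HB}(R)$ runs independent brackets $b=0,\dots,s$ with last rung $s$ and sizes
$$m(b,R)=\lceil Q_b\eta^{-b}\rceil,\qquad Q_b=\frac{(s+1)R}{s-b+1}.$$
It returns the finalist with the smallest loss at step $\eta^s$. For nonincreasing curves, this is also the smallest loss observed. If $R$ is a power of $\eta$, these are the usual brackets of Hyperband. For other $R$, the additional budget buys more arms on the same rungs.

Moving an arm from rung $k-1$ to rung $k$ costs $w_k=(1-1/\eta)\eta^k$. Since $|\eta^km_k-Q_b|\le\eta^k$ and $Q_b\ge R$, bracket $b$ costs $(1-1/\eta)(s+1)R+O(Q_b)$. The cost of $\mathrm{HB}(R)$ is therefore
$$C(R)=(1-1/\eta)(s+1)^2R+O\big(R(s+1)\ln(s+2)\big).\tag{1}$$

## 4. Related Work

Successive Halving is due to Karnin et al. (2013). Jamieson and Talwalkar (2016) and Li et al. (2018) derive sufficient budgets from a convergence envelope of the curves, and handle unknown budgets by doubling. The general form of this trick (Russell and Zilberstein, 1991) has constant overhead when quality improves with the budget. Our results imply that Hyperband lacks this monotonicity.

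The closest works are Brandt et al. (2023) and their incremental Successive Halving (Brandt et al., 2024). They show that incremental variants satisfy sufficient-budget guarantees similar to those of a fresh run. We compare the actual results of the algorithms, which is a stronger requirement, and prove lower bounds for all algorithms.

For asynchronous Successive Halving (ASHA), Li et al. (2020) argue heuristically that about $\sqrt m$ arms are wrongly promoted at the first rung. They expect the dependence between rungs to be weak. For nested synchronous runs, we prove a $\sqrt m$ bound at every rung, and show that these few arms can occupy almost the entire upper half of a bracket. Luby et al. (1993) and Streeter (2019) study restarts against a different benchmark, the best policy for a known distribution.

Our proofs use several classical ideas. Lemma B.1 is a version of the statistically equivalent blocks of Wald (1943) and Tukey (1947). Yang et al. (2026) use stagewise order statistics for conformal calibration. The leave-one-out step resembles the sampling lemma of Gärtner and Welzl (2001), and Lemma B.4 is a standard argument with hidden good arms.

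## 5. Safe Continuation of Hyperband

A *schedule* is a sequence of budgets $R_1<\dots<R_T$. A *continuation algorithm* receives them in this order and returns an arm after each. Its *cost* is the expected total number of training steps.

**Definition 5.1.** The algorithm is *$\varepsilon$-safe* if, for every $P$, every $R$ in the schedule and every $v\in\mathbb R$,
$$\Pr\big[\text{its answer to }R\text{ has }\ell_{\eta^{s(R)}}\le v\big]\ \ge\ \Pr\big[\text{the answer of }\mathrm{HB}(R)\text{ has }\ell_{\eta^{s(R)}}\le v\big]-\varepsilon.$$
It is *safe* if this holds with $\varepsilon=0$.

A safe algorithm need not use brackets or imitate any decision of Hyperband. We analyze two algorithms.

### 5.1 Discarding Iterative Deepening (dID-HB)

For each $b$, this algorithm keeps one stream of arms. Given $R$, it executes $\mathrm{HB}(R)$ on the first $m(b,R)$ arms of each stream, and never repeats a training step. It is safe by construction. For increases by a factor of $\eta$, it is the discarding variant of Brandt et al. (2023).

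### 5.2 Fine-Grained Restarts (FR-HB)

Our second algorithm divides the budgets in $[\eta^s,\eta^{s+1})$ into cells of relative width $(s+1)^{-1/2}$. On entering a new cell, it calls a subroutine COVER for each bracket. COVER runs a constant number of ordinary and slightly thinned brackets, whose sizes correspond to the two ends of the cell. Appendix A gives the pseudo-code.

## 6. Theoretical Results

We first treat single brackets and then Hyperband. All proofs are in Appendix B.

### 6.1 Successive Halving

**Theorem 6.1 (Stability).** Let $S_k$ and $S'_k$ come from brackets with the same first rung, run on the first $m$ and the first $m'\ge m$ arms of one stream. For every $P$ and every $k$ with $m_k\ge1$,
$$\mathbb E|S_k\setminus S'_k|\le20\sqrt m.$$

The bound involves the initial size $m$, so it is informative on the lower half of the rungs. It improves if doing well early never makes an arm less likely to do well later.

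**Assumption 6.2 (Positive dependence).** For all $k$ and $\theta$, the probability $P(Z_k<\theta\mid Z_j<\theta_j\text{ for all }j<k)$ is nonincreasing in each $\theta_j\in(-\infty,\infty]$, wherever it is defined.

This is a sequential form of the left-tail-decreasing property (Esary and Proschan, 1972). It holds if the ranking is the same at all rungs, and if the rankings are independent. It also holds for multivariate totally positive densities (Karlin and Rinott, 1980). These include running means of Gaussian observations with a common variance and an arbitrary distribution of arm means.

**Theorem 6.3 (Stability under positive dependence).** Suppose Assumption 6.2 holds. Run at most $T$ brackets with first rung $b$ and sizes at most $M$ on prefixes of one stream. If $\mu=M\eta^{b-k}\ge1$, the expected number of distinct arms that ever reach rung $k$ is at most
$$\mu+c\ln(eT)\sqrt\mu.$$

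**Theorem 6.4 (Covering a range of sizes).** Let $\delta=(s+1)^{-1/2}$ and $\eta^{s-b}\le m^-\le m^+\le(1+\delta)m^-+1$. Then $\mathrm{COVER}(s,b,m^-,m^+)$ costs $O(1)$ times as much as a bracket of size $m^+$. For every $P$ and every integer $m\in[m^-,m^+]$, its loss at step $\eta^s$ is stochastically no larger than that of the best finalist of a bracket of size $m$.

### 6.2 Hyperband

**Theorem 6.5 (Exactly half can be recovered).** Fix $\lambda>1$. For a schedule with $R_{i+1}\ge\lambda R_i$ and $R=R_T$, let
$$C^*=C(R)+\frac12\sum_{i<T}C(R_i).$$
The following hold uniformly over such schedules as $R\to\infty$.

a) For every $P$, dID-HB costs at most $\big(1+O(\frac{\ln\ln R}{\ln R})\big)C^*$.

b) Every $\varepsilon$-safe algorithm costs at least $(1-\sqrt{2\varepsilon}-o(1))\,C^*$ for some $P$.

For a single increase by a factor of $\eta$, eID-HB costs only $C(R)$. Hence, for any fixed $\varepsilon<\frac1{2(2\eta+1)^2}$ and large $R$, it is not $\varepsilon$-safe.

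**Theorem 6.6 (The price of an anytime guarantee).** Consider the schedule $1,2,\dots,R$.

a) FR-HB is safe and costs $O(\sqrt{\ln R})\,C(R)$ on every execution.

b) For every fixed $\varepsilon<1$, every $\varepsilon$-safe algorithm costs $\Omega_\varepsilon(\sqrt{\ln R})\,C(R)$ for some $P$.

Part b) covers the doubling trick, ASHA and incremental Successive Halving, even if they receive an arbitrary constant factor more training than Hyperband.

Both lower bounds hold even if the schedule is known in advance. They only use nonincreasing curves in $[0,1]$ whose losses are either $0$ or above $1/2$. The construction exploits that the cut-off at each rung fluctuates by an amount that depends on the number of arms. We design curves for which the survivors record these fluctuations. A typical arm in the upper half of a bracket then reveals the budget up to a factor of $1+O(1/\sqrt{\ln R})$. Budgets further apart than this train essentially disjoint kinds of arms, and a safe algorithm has to train all of these kinds.

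**Theorem 6.7 (Free continuation).** Under Assumption 6.2, for every schedule of length $T$ ending in $R\ge3$, dID-HB costs at most
$$\Big(1+O\Big(\frac{\ln T+\ln\ln R}{\ln R}\Big)\Big)C(R).$$

## 7. Conclusion and Future Work

Retaining Hyperband's quality on all problems costs half of the earlier work under geometric growth, and a factor of $\Theta(\sqrt{\log R})$ under arbitrary growth. In the geometric case, dID-HB is optimal in the worst case and asymptotically free under positive dependence, without knowing which case it faces. This suggests an explanation for the savings observed by Brandt et al. (2023), although their budgets are far from the asymptotic regime.

Our lower bounds rely on specially designed curves, and we make no claim about how often such curves occur in practice. Two questions remain open: the leading constant in Theorem 6.6, and whether the overhead in Theorem 6.7 tends to one when $T=R$.

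## References

- Brandt, J., Wever, M., Iliadis, D., Bengs, V., and Hüllermeier, E. Iterative Deepening Hyperband. arXiv:2302.00511, 2023.
- Brandt, J., Wever, M., Bengs, V., and Hüllermeier, E. Best arm identification with retroactively increased sampling budget for more resource-efficient HPO. *IJCAI*, 3742–3750, 2024.
- Esary, J. D. and Proschan, F. Relationships among some concepts of bivariate dependence. *Ann. Math. Statist.* 43, 1972.
- Gärtner, B. and Welzl, E. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.
- Jamieson, K. and Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.
- Karlin, S. and Rinott, Y. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.
- Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
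- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR* 18, 2018.
- Li, L., Jamieson, K., Rostamizadeh, A., Gonina, E., Ben-Tzur, J., Hardt, M., Recht, B., and Talwalkar, A. A system for massively parallel hyperparameter tuning. *MLSys*, 2020.
- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47, 1993.
- Russell, S. and Zilberstein, S. Composing real-time systems. *IJCAI*, 1991.
- Streeter, M. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.
- Tukey, J. W. Non-parametric estimation II. *Ann. Math. Statist.* 18, 1947.
- Wald, A. An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.* 14, 1943.
- Yang, Y., Liu, Z., Wang, T., and Li, D. Sequential conformal calibration under recursive selection. arXiv:2610.12937, 2026.

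## A. Pseudo-Codes

The constants $K$ and $M_0$ are sufficiently large and depend only on $\eta$.

**Algorithm 1: FR-HB**

1. For each $s$, greedily divide the integers in $[\eta^s,\eta^{s+1})$ into $O(\sqrt{s+1})$ cells $[R^-,R^+]$ with $R^+\le(1+(s+1)^{-1/2})R^-$.
2. Given $R$ in a cell not visited before, call $\mathrm{COVER}(s,b,m(b,R^-),m(b,R^+))$ for $b=0,\dots,s$.
3. Among the results for the cell of $R$, return the arm with the smallest loss at step $\eta^s$.

**Algorithm 2: COVER$(s,b,m^-,m^+)$**

1. Run a bracket of size $m^+$, $\mathrm{THIN}(m^-)$ and $\mathrm{THIN}(m^+)$, each $K$ times and always on fresh arms.
2. Return the arm with the smallest observed loss at step $\eta^s$.

**Algorithm 3: THIN$(\mu)$**, with $s,b,m^\pm$ as in COVER

1. If $m^-<M_0$, train $m^+$ arms up to step $\eta^s$ and stop.
2. Let $x_k=m^-\eta^{b-k}$, and let $k^*$ be the largest $k\le s$ with $x_k\ge M_0$.
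3. Let $n_k$ be the largest multiple of $\eta$ that is at most $\mu\eta^{b-k}-\sqrt{x_k}$. Draw $n_b$ arms.
4. For $k=b,\dots,k^*-1$, train the current arms up to step $\eta^k$ and keep the best $n_k/\eta$. Continue with a uniformly random subset of $n_{k+1}$ of them.
5. Train the remaining $n_{k^*}$ arms up to step $\eta^s$.

Step 4 is possible because, for large $M_0$,
$$n_k/\eta\ge\mu\eta^{b-k-1}-\sqrt{x_{k+1}/\eta}-1\ge n_{k+1}.$$

## B. Proofs

### B.1 Survivor Regions

Consider a process that starts with i.i.d. arms at rung $b$. At rung $k$, it has $n_k$ arms, keeps the best $h_k<n_k$, and continues with a uniformly random subset of $n_{k+1}\le h_k$ of them. Let $\theta_k$ be the $(h_k+1)$-th lowest score at that rung. Let $U_b$ be the whole space of arms, and define
$$U_{k+1}=U_k\cap\{Z_k<\theta_k\},\qquad p_k=P(U_{k+1})/P(U_k).$$

**Lemma B.1.** The $p_k$ are independent, and $p_k\sim\mathrm{Beta}(h_k+1,n_k-h_k)$. Up to null sets, $U_k$ is a function of $(p_b,\dots,p_{k-1})$ that depends only on $P$. Given these values, the arms at rung $k$ are i.i.d. from $P(\cdot\mid U_k)$.

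*Proof.* We use induction on $k$. Let $F$ be the distribution function of $Z_k$ under $P(\cdot\mid U_k)$, which is continuous. Given $p_b,\dots,p_{k-1}$, the values $F(Z_k)$ of the current arms are i.i.d. uniform. Their $(h_k+1)$-th order statistic is $p_k$, whose law is thus the stated one, regardless of the conditioning. Moreover, $U_{k+1}=U_k\cap\{F(Z_k)<p_k\}$ up to a null set. Given $p_k$, the $h_k$ arms below it, listed in order of arrival, are i.i.d. from $P(\cdot\mid U_{k+1})$. The same holds for a random subset of them. ∎

**Leaving one arm out.** Take a bracket of size $m$ and remove one arm. Run the above process on the other arms with $n_j=m_j-1$ and $h_j=m_{j+1}-1$, so that each rung discards as many arms as before. As long as the removed arm survives in the original bracket, both processes discard the same arms. It then survives rung $j$ exactly when its score is below $\theta_j$. Consequently,
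$$\text{the arm belongs to }S_k\iff\text{it lies in }U_k,\tag{2}$$
where $U_k$ is independent of that arm and $p_j\sim\mathrm{Beta}(m_{j+1},m_j-m_{j+1})$.

### B.2 Proof of Theorem 6.1

Leave the first arm out of both brackets, which gives regions $U_j$ and $U'_j$. Put
$$a_j=P(U_j\setminus U_j'),\qquad a'_j=P(U'_j\setminus U_j),\qquad d_j=a_j-a_j'=P(U_j)-P(U'_j).$$
By (2) and exchangeability, $\mathbb E|S_k\setminus S'_k|=m\,\mathbb Ea_k$.

**Step 1: Discrepancies are not amplified.** If $\theta_j\le\theta_j'$, then $a_{j+1}\le a_j$. Otherwise $a'_{j+1}\le a'_j$, which means $a_{j+1}\le a_j+d_{j+1}-d_j$. Since $a_b=d_b=0$,
$$a_k\le2\sum_{j=b+1}^k|d_j|.$$

**Step 2: The masses concentrate.** We have $P(U_j)=p_b\cdots p_{j-1}$. The moments of the Beta factors telescope:
$$\mathbb EP(U_j)=\frac{m_j}m,\qquad\mathbb EP(U_j)^2=\frac{m_j(m_j+1)}{m(m+1)}.$$
The variance is thus at most $m_j/m^2$, and
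$$\mathbb E|P(U_j)-\eta^{b-j}|\le\frac{\sqrt{m_j}+1}m\le\frac{2\eta^{(b-j)/2}}{\sqrt m}.$$
The last bound also holds for $U'_j$, because $m'\ge m$. Hence $\mathbb Ea_k\le8m^{-1/2}\sum_{i\ge1}2^{-i/2}\le20m^{-1/2}$. ∎

### B.3 Proof of Theorem 6.3

Fix the $i$-th arm of the stream, and put $L=\ln(eT)$ and $y=\max\{i\eta^{b-k},1\}$. Only brackets of size $m\ge y\eta^{k-b}$ can bring this arm to rung $k$. Leave it out of each of them, which gives $U_j^m$, $\theta_j^m$ and $p_j^m$.

**Step 1: A common region.** Let $\bar U_j$ be the region defined by the thresholds $\max_m\theta^m_r$ for $b\le r<j$. It contains every $U_j^m$. If $m$ attains the maximal threshold at rung $j$, Assumption 6.2 gives
$$P(\bar U_{j+1}\mid\bar U_j)\le P(Z_j<\theta_j^m\mid U_j^m)=p_j^m.$$
By (2), the probability $\pi_{k'}$ that the arm reaches a rung $k'\le k$ in one of these brackets satisfies
$$\pi_{k'}\le\mathbb E\prod_{b\le j<k'}\max_mp_j^m.$$

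**Step 2: Tail bounds.** The event $p_j^m>1/\eta+z$ requires that at most $m_{j+1}-1\le(m_j-1)/\eta$ of $m_j-1$ uniform variables fall below $1/\eta+z$. By Hoeffding's inequality, its probability is at most $e^{-m_jz^2}\le\exp(-y\eta^{k-j}z^2/2)$. Define $\zeta_j$ by
$$\big(\max_mp_j^m-1/\eta\big)_+=\zeta_j\sqrt{L/(y\eta^{k-j})}.$$
A union bound gives $\Pr[\zeta_j>z]\le e^{-z^2/4}$ for $z\ge2$.

Suppose that $y\eta^{k-k'}\ge L$. Then $a=\eta\sum_{j<k'}\sqrt{L/(y\eta^{k-j})}$ is bounded by a constant. By $1+u\le e^u$ and Jensen's inequality,
$$\pi_{k'}\le\eta^{b-k'}\max_j\mathbb Ee^{a\zeta_j}\le\eta^{b-k'}\Big(1+c\sqrt{L/(y\eta^{k-k'})}\Big).$$
For $k'=b$, the final bound is trivial.

**Step 3: Summation.** If $y\ge L$, take $k'=k$. Otherwise take the largest $k'\ge b$ with $y\eta^{k-k'}\ge L$, which gives $\pi_k\le\pi_{k'}\le c\,\eta^{b-k}L/y$. If no such $k'$ exists, this bound is trivial. In all cases,
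$$\pi_k\le\eta^{b-k}(1+cL/\sqrt y).$$
Summing over $i\le M$ yields $\mu+2cL\sqrt\mu$. ∎

### B.4 Proof of Theorem 6.4

Up to rung $k^*$, THIN costs no more than a bracket of size $m^+$. If $k^*<s$ or $m^-<M_0$, it additionally trains $O(1)$ arms up to step $\eta^s$. This proves the cost bound.

Fix $v$, and call an arm *good* if $\ell_{\eta^s}\le v$. Let $q$, $q_0$ and $q_\pm$ be the probabilities of a good finalist in the bracket of size $m$, in the bracket of size $m^+$ and in $\mathrm{THIN}(m^\pm)$, respectively. We show that, for a constant $c_1\ge2$,
$$1-q_0\le c_1\sqrt{1-q},\qquad q\le c_1(q_-+q_+).\tag{3}$$

**Step 1: The first inequality.** Let $f$ and $f_0$ be the densities of $(p_b,\dots,p_{s-1})$ for the sizes $m$ and $m^+$. By Lemma B.1, $\pi=P(\text{good}\mid U_s)$ is the same function of this vector in both brackets. By the Cauchy–Schwarz inequality,
$$1-q_0\le\int f_0(1-\pi)^{m_s}\le\Big(\int f_0^2/f\Big)^{1/2}\sqrt{1-q}.$$

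The integral factorizes over the rungs. At rung $k$, let $(\alpha,\beta)=(m_{k+1}+1,m_k-m_{k+1})$, and let $(\alpha+u_1,\beta+u_2)$ be the corresponding parameters for $m^+$. Then $u_1,u_2\ge0$. Their sum $u=m_k^+-m_k$ is at most $\delta m_k+3$, and $u_1=u/\eta+O(1)$. It follows that $\beta u_1-\alpha u_2=O(m_k)$.

The logarithm of the $k$-th factor is $g(2)-2g(1)+g(0)\le\sup_{[0,2]}g''$, where $g(z)=\ln\mathrm B(\alpha+zu_1,\beta+zu_2)$. The trigamma bounds $1/x\le\psi'(x)\le1/x+1/x^2$ give
$$g''\le\frac{(\beta u_1-\alpha u_2)^2}{\alpha\beta(\alpha+\beta)}+\frac{u_1^2}{\alpha^2}+\frac{u_2^2}{\beta^2}=O\Big(\frac1{m_k}+\delta^2\Big).$$
The sum over the at most $s$ rungs is $O(1)$.

**Step 2: The second inequality.** It is immediate if $m^-<M_0$, so assume otherwise. Let $f$ and $f_\pm$ now be the densities of $(p_b,\dots,p_{k^*-1})$ for the bracket of size $m$ and for $\mathrm{THIN}(m^\pm)$.

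Let $D(p)$ be the Bernoulli divergence $\mathrm{KL}(1/\eta\,\|\,p)$, and let $\Lambda(p)=\ln\frac{(\eta-1)p}{1-p}$. For $h=n/\eta-r$ with $0\le r<1$, Stirling's formula shows that the $\mathrm{Beta}(h+1,n-h)$ density equals
$$\frac{\gamma\sqrt n\,e^{O(1/n)}}{1-p}\exp\big(-nD(p)-r\Lambda(p)\big),\tag{4}$$
where $\gamma$ depends only on $\eta$.

Comparing the functions near $0$, $1/\eta$ and $1$ gives $|\Lambda|\le c(\sqrt D+D)$. Therefore, for $x\ge M_0$,
$$D+|\Lambda|\le\sqrt x\,D+O(1/\sqrt x).\tag{5}$$
For real $\mu\in[m^-,m^+]$, define
$$\Psi_\mu=\prod_{k=b}^{k^*-1}\frac{\gamma\sqrt{\mu\eta^{b-k}}}{1-p_k}\exp\Big(-\big(\mu\eta^{b-k}-\sqrt{x_k}\big)D(p_k)\Big).$$

Note that $\sum_kx_k^{-1/2}=O(1)$. From (4), (5) and $m\eta^{b-k}-1\le m_k\le m\eta^{b-k}$, we get $f\le c\Psi_m$. In $\mathrm{THIN}(\mu)$, we have $r=0$ and
$$\mu\eta^{b-k}(1-2/\sqrt{x_k})\le n_k\le\mu\eta^{b-k}-\sqrt{x_k},$$
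so (4) gives $\Psi_{m^\pm}\le cf_\pm$.

Put $d=k^*-b\le\min\{s,\log_\eta m^-\}$. As a function of $\mu$, $\ln\Psi_\mu$ is $\frac d2\ln\mu$ plus an affine function. It therefore exceeds its chord on $[m^-,m^+]$ by at most
$$\frac d{16}\Big(\frac{m^+-m^-}{m^-}\Big)^2\le\frac d{16}\Big(\delta+\frac1{m^-}\Big)^2=O(1).$$
Hence $f\le c(f_-+f_+)$ pointwise.

Now let $\pi=P(\text{good}\mid U_{k^*})$. A good finalist must be present at rung $k^*$, so
$$q\le\int f\,\big(1-(1-\pi)^{m_{k^*}}\big),\qquad q_\pm=\int f_\pm\big(1-(1-\pi)^{n^\pm_{k^*}}\big).$$
For large $M_0$, we have $m_{k^*}\le3x_{k^*}\le4n_{k^*}^\pm$. Since $1-(1-\pi)^{4n}\le4(1-(1-\pi)^n)$, the second inequality follows.

**Step 3: Repetition.** COVER fails with probability $\big((1-q_0)(1-q_-)(1-q_+)\big)^K$. Take $K\ge c_1^5$.

- **Case 1:** $1-q\le c_1^{-4}$. Then (3) gives $1-q_0\le(1-q)^{1/4}$.
- **Case 2:** $1-q>c_1^{-4}$. Then $1-q\ge e^{-q/(1-q)}\ge e^{-c_1^4q}$, while (3) gives $(1-q_-)(1-q_+)\le e^{-q/c_1}$.

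In both cases, COVER fails with probability at most $1-q$. ∎

### B.5 Proofs of the Upper Bounds for Hyperband

**Proof of Theorem 6.5a.** An arm that reaches rung $k$ in some run, but not in the last one, lies in $S_k(R_i)\setminus S_k(R_{i+1})$ for some $i$. We charge the corresponding training to run $i$. The total cost is at most $C(R_T)$ plus these charges.

Fix $i<T$, and let $s$, $Q_b$ and $m$ refer to $R_i$. If $s(R_{i+1})=s+j$ with $j\ge1$, then $R_{i+1}/R_i\ge\max\{\lambda,2^{j-1}\}$. This is at least $1+j/(s-b+1)$ whenever $s-b+1\ge\max\{2,1/(\lambda-1)\}$. For these brackets, $m(b,R_{i+1})\ge m(b,R_i)$, and the same is obvious if $j=0$. The remaining $O_\lambda(1)$ brackets cost $O_\lambda((s+1)R_i)$ in total.

For a bracket that does not shrink, apply Theorem 6.1 to the rungs $k\le(s+b)/2$. As $m\ge\eta^{s-b}$, their expected charge is at most
$$20\sqrt m\sum_{k\le(s+b)/2}\eta^k\le40\eta^bm=O(Q_b).$$
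There are at most $(s-b+1)/2$ higher rungs. Their entire cost is at most $\frac12(1-1/\eta)(s+1)R_i+O(R_i)$.

By (1), run $i$ is thus charged at most $\frac12C(R_i)+O_\lambda(R_i(s+1)\ln(s+2))$. The claim follows from $\sum_iR_i=O_\lambda(R_T)$. ∎

**Proof of Theorem 6.6a.** For every $R$ in a cell, $m(b,R)$ lies between $m(b,R^-)$ and $m(b,R^+)$, and these sizes satisfy the hypothesis of Theorem 6.4. The brackets are independent, and so are the calls of COVER. Multiplying failure probabilities over $b$ proves safety.

A cell at level $s'$ costs $O((s'+1)^2\eta^{s'})$. The total is
$$\sum_{s'\le s(R)}O\big((s'+1)^{5/2}\eta^{s'}\big)=O(\sqrt{\ln R})\,C(R).\qquad∎$$

**Proof of Theorem 6.7.** Let $s=s(R)$. All sizes used in stream $b$ are at most
$$M_b=\Big\lceil\frac{(s+1)R\,\eta^{-b}}{\max\{s-b,1\}}\Big\rceil.$$
This is clear for budgets with last rung $s$. A budget with last rung $s-j$, where $1\le j\le s-b$, is at most $\eta^{1-j}R$, and $\eta^{j-1}(s-b-j+1)\ge s-b$.

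Apply Theorem 6.3 with $\mu=M_b\eta^{b-k}$ at each rung. The terms $\mu$ contribute a cost of $(1-1/\eta)(s+1)R+O(Q_b)$ to stream $b$. The error terms contribute
$$O\Big(\ln(eT)\sum_{k\le s}\eta^k\sqrt{M_b\eta^{b-k}}\Big)=O\Big(\ln(eT)\,R\sqrt{\tfrac{s+1}{s-b+1}}\Big).$$
The square roots sum to $O(s+1)$ over $b$. Comparing with (1) gives the claim. ∎

### B.6 Proofs of the Lower Bounds

Fix $\kappa\in(0,1/100]$. In this subsection, constants may depend on $\kappa$, and $s\to\infty$. We consider budgets $R\in[\kappa\eta^s,\eta^{s+1})$, for which $s(R)=s-O(1)$. All estimates are uniform over these budgets.

A pair $(b,k)$ with $b\le(1-8\kappa)s$ and $b\le k\le s(R)$ is called

- *early* if $k\le(s+b)/2$,
- *late* if $k\ge(s+b)/2+4\kappa s$.

**Lemma B.2 (Survivors reveal the budget).** There is a constant $\Gamma$ such that, for all large $s$, there are a distribution $P$ of nonincreasing curves in $(1/2,1]$ and classes of arms $A_0$ and $(A_R)_R$ with the following properties.

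1. $A_0$ is disjoint from every $A_R$. If $|\ln(R/R')|\ge\Gamma/\sqrt s$, then $A_R$ and $A_{R'}$ are disjoint.
2. In bracket $b$ of $\mathrm{HB}(R)$, a uniformly random arm of $S_k$ lies with probability at least $1-\kappa$ in $A_0$ if $(b,k)$ is early, and in $A_R$ if $(b,k)$ is late.

*Proof.* **Step 1: The distribution.** An arm is generated from independent variables $J$, $\xi_j\sim\mathrm{Bernoulli}(\kappa)$ and $V_j\sim\mathrm{Unif}(0,1)$, for $0\le j\le s$. The variable $J\in\{0,\dots,s,\infty\}$ satisfies
$$\Pr[J\le j]=\eta^{-(s-j)/2-\kappa s},\qquad0\le j\le s.$$
Let $\sigma^2=\frac1\eta(1-\frac1\eta)$ and $q_j=\frac1\eta+\sigma\eta^{-(s-j)/2}$. Define
$$y_j=\begin{cases}1+V_j&\text{if }J=\infty,\\2+V_j&\text{if }j<J<\infty,\\V_j&\text{if }J\le j\text{ and }\xi_j=0,\\1+q_j&\text{if }J\le j\text{ and }\xi_j=1,\end{cases}$$
and $y_j=0$ for $j>s$. Set $\ell_t=\frac12+\frac184^{-j}(1+y_j)$ for $\eta^j\le t<\eta^{j+1}$. Since $0\le y_j\le3$, the curve is nonincreasing. Rung $j$ ranks the arms by $y_j$.

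Call arms with $J=\infty$ *plain*, and let $A_0$ be their class.

Fix $R$ and a bracket $b\le(1-8\kappa)s$ of size $m$. Then $m_j=\lfloor\tau\eta^{s-j}\rfloor$, where
$$\tau=m\eta^{b-s}=R\eta^{-s}\frac s{s-b}\,(1+O(1/s))\in[\kappa/2,\eta/\kappa].$$
Call an arm *awake* if $J\le b$, and *asleep* if $b<J<\infty$.

**Step 2: Which arms survive.** Put $G=s\,\eta^{(s-b)/2-\kappa s}\ge1$. By Markov's inequality, with probability $1-o(1)$ at most $G$ arms are awake and at most $m/2$ are asleep. We work on this event, which depends only on the three types. All sleeping arms are then discarded at rung $b$.

For early pairs with $k>b$, we have $G=o(m_k)$, so almost all arms of $S_k$ are plain. For $k=b$, an arm is plain with probability $1-\eta^{-\kappa s}$. This proves the claim about early pairs.

The number of awake arms whose bits $\xi_j$ are all zero is binomial. Since $1-\kappa\ge\eta^{-2\kappa}$, its mean is at least $\frac\tau2\eta^{(s-b)/2-3\kappa s}$, which tends to infinity. For late pairs, $m_k\le\tau\eta^{(s-b)/2-4\kappa s}$. Thus, with probability $1-o(1)$, there are more than $m_k$ such arms. They beat every plain arm at every rung, so $S_k$ then contains only awake arms.

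**Step 3: Gates.** Let $W=\{b+1,\dots,b+\lfloor\kappa s\rfloor\}$ and $\omega=s\eta^{-\kappa s/2}$. For $j\in W$, we have $G/\sqrt{m_j}=O(\omega)$.

Let $I_j$ be the number of plain arms in $S_j$ with $V_j<q_j$. Say that gate $j$ is *open* if $I_j<m_{j+1}$, and *closed* otherwise. If it is closed, the promoted awake arms are exactly those with $\xi_j=0$. If $I_j\le m_{j+1}-G$, all awake arms are promoted.

Modify the bracket on $W$ so that an open gate always promotes all awake arms, with the remaining places going to the best plain arms. Given the types and the earlier rungs, $I_j$ is binomial with parameter $q_j$ and between $m_j-G$ and $m_j$ trials. Its mean is $m_{j+1}+\sigma\sqrt{\tau m_j}+O(G)$, and its variance is $\sigma^2m_j(1+O(\omega))$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
$$\Pr[\text{gate }j\text{ open}\mid\text{past}]=\Phi(-\sqrt\tau)+O(\omega),$$
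$$\Pr[m_{j+1}-G<I_j<m_{j+1}\mid\text{past}]=O(\omega).$$
Since $s\omega=o(1)$, the modified and the original bracket agree with probability $1-o(1)$. Moreover, the indicators of open gates are within $o(1)$ in total variation of i.i.d. $\mathrm{Bernoulli}(\Phi(-\sqrt\tau))$ variables.

The modified bracket can be executed without looking at the bits at open gates, or at the exact value of $J$ of an awake arm. Given everything it does look at, these variables are independent and keep their original laws, with $J$ conditioned on $J\le b$. At closed gates, every awake survivor has bit zero.

Now take a uniformly random arm of $S_k$ for a late pair. By Step 2, it is awake with probability $1-o(1)$. Up to $o(1)$ in total variation, therefore,
$$J\sim\mathrm{Law}(J\mid J\le b)\quad\text{and, independently,}\quad(\xi_j)_{j\in W}\text{ are i.i.d. }\mathrm{Bernoulli}\big(\kappa\Phi(-\sqrt\tau)\big).\tag{6}$$

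**Step 4: Reading off the budget.** Let $g=\lfloor\sqrt s\rfloor$ and $d=\lfloor\kappa s/2\rfloor$. For an arm with $J\le(1-8\kappa)s$, put
$$Y=\frac1{\kappa d}\sum_{j=J+g+1}^{J+g+d}\xi_j,\qquad\hat\tau(R,J)=R\eta^{-s}\frac s{s-J}.$$
For a constant $a$, define
$$A_R=\Big\{J\le(1-8\kappa)s,\ \ \big|Y-\Phi\big(-\sqrt{\hat\tau(R,J)}\big)\big|\le a/\sqrt s\Big\}.$$

Under (6), we have $b-g\le J\le b$ with probability at least $1-\eta^{-g/2}$. In that case, the indices in $Y$ lie in $W$, and $\hat\tau(R,J)=\tau+O(s^{-1/2})$. Also, $Y$ has mean $\Phi(-\sqrt\tau)$ and variance at most $1/(\kappa d)=O(1/s)$. For a large constant $a$, Chebyshev's inequality shows that the arm lies in $A_R$ with probability at least $1-\kappa/2-o(1)$. This proves property 2.

Finally, $\hat\tau$ ranges over a compact subset of $(0,\infty)$ that does not depend on $s$. There, the derivative of $\Phi(-\sqrt{\hat\tau})$ with respect to $\ln\hat\tau$ is bounded away from zero. An arm in $A_R\cap A_{R'}$ thus forces $|\ln(R/R')|=O(s^{-1/2})$, which proves property 1. ∎

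**Lemma B.3 (Weight of early and late pairs).** Let $\varphi=\frac12-4\kappa-4\kappa\ln\frac1{8\kappa}>0$. In $\mathrm{HB}(R)$, the sum of $w_km_k$ over the early pairs and the sum over the late pairs are each at least $(\varphi-o(1))C(R)$.

*Proof.* Use $\eta^km_k\ge Q_b-\eta^k$. The terms $\eta^k$ contribute $O(sR)=o(C(R))$ in total. The terms $Q_b$ give every bracket the same weight, spread evenly over its rungs. In bracket $b=\beta s$, the late rungs form a fraction $\frac12-\frac{4\kappa}{1-\beta}+O(1/s)$, and the early rungs a fraction $\frac12+O(1/s)$. The claim follows from (1) and
$$\int_0^{1-8\kappa}\Big(\frac12-\frac{4\kappa}{1-\beta}\Big)d\beta=\varphi.\qquad∎$$

Define
$$\chi=\sup_{z>0}\frac{(1-\kappa)(1-e^{-z})-\varepsilon}z\ \ge0.$$
From $1-e^{-z}\ge z-z^2/2$, we get $\chi\ge1-\kappa-\sqrt{2\varepsilon}$. Moreover, $\chi>0$ whenever $\varepsilon<1-\kappa$.

**Lemma B.4 (A safe algorithm trains what Hyperband trains).** Let $R$ belong to the schedule of an $\varepsilon$-safe algorithm, and let $A\in\{A_0,A_R\}$. Under the distribution $P$ of Lemma B.2, the algorithm spends in expectation at least $(\chi\varphi-o(1))C(R)$ steps on arms in $A$.

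*Proof.* Fix $k$. Consider the brackets $b$ for which $(b,k)$ is early if $A=A_0$, or late if $A=A_R$. Let $n$ be their total size at rung $k$, and assume $n\ge1$. Let $H$ be the number of these $n$ arms that lie in $A$. By Lemma B.2, $\mathbb EH\ge(1-\kappa)n$.

For $z>0$, put $\rho=\min\{1,z/n\}$. Obtain a distribution $P'$ from $P$ by marking each arm in $A$ independently with probability $\rho$, and setting the losses of marked arms to $0$ from step $\eta^k$ on.

The marks do not affect which arms reach rung $k$. If a marked arm does reach it, Hyperband returns loss $0$. By concavity of $h\mapsto1-(1-\rho)^h$, this has probability at least
$$\mathbb E\big[1-(1-\rho)^H\big]\ge\frac{\mathbb EH}n\big(1-(1-\rho)^n\big)\ge(1-\kappa)(1-e^{-z}).$$

Let $N_k$ be the number of arms in $A$ that the algorithm trains for at least $\eta^k$ steps under $P$. Couple its executions under $P$ and $P'$. The execution under $P$ is independent of the marks. If neither these $N_k$ arms nor its answer to $R$ are marked, the executions coincide and the answer has positive loss. Under $P'$, it therefore returns loss $0$ with probability at most $\frac zn(\mathbb EN_k+1)$.

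Safety under $P'$, with $v=0$, now gives
$$\frac zn(\mathbb EN_k+1)\ge(1-\kappa)(1-e^{-z})-\varepsilon$$
for every $z>0$. Hence $\mathbb EN_k\ge\chi n-1$.

Since $\sum_{j\le k}w_j\le\eta^k$, the algorithm spends at least $\sum_kw_kN_k$ steps on $A$. Lemma B.3 and $\sum_{k\le s(R)}w_k\le R$ complete the proof. ∎

**Proof of Theorem 6.5b.** Take $s=s(R_T)$. For large $s$, the class $A_0$ and the classes $A_{R_i}$ with $R_i\ge\kappa\eta^s$ are pairwise disjoint. Apply Lemma B.4 to $A_0$ with budget $R_T$, and to each $A_{R_i}$ with budget $R_i$. The cost under $P$ is at least
$$(\chi\varphi-o(1))\Big(2C(R_T)+\sum_{i<T:\ R_i\ge\kappa\eta^s}C(R_i)\Big).$$
The omitted terms $C(R_i)$ sum to at most $c_\lambda\kappa\,C(R_T)$, where $c_\lambda$ does not depend on $\kappa$. Let first $s\to\infty$ and then $\kappa\to0$. Since $\varphi\to\frac12$ and $\chi\ge1-\kappa-\sqrt{2\varepsilon}$, the claim follows. ∎

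**Proof of Theorem 6.6b.** Fix $\kappa<\min\{1/100,1-\varepsilon\}$, so that $\chi\varphi>0$, and take $s=s(R)$. The interval $[R/2,R]$ contains $\Omega(\sqrt s)$ integers whose logarithms differ pairwise by at least $\Gamma/\sqrt s$. Their classes are pairwise disjoint by Lemma B.2. By Lemma B.4 and (1), the algorithm spends $\Omega(C(R))$ steps in expectation on each of them. Its cost under $P$ is therefore $\Omega(\sqrt{\ln R})\,C(R)$. ∎
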